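\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Macroscale diversity collapse and divergence of R\'enyi mutual information in quantized long-range dependent Gaussian and Chi-Square fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
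\maketitle

\begin{abstract}
For subordinated long-range dependent fields, two-point mutual information bounds have been proposed whose decay improves with the rank of the subordinating function and with the R\'enyi order $q$. It is shown that neither gain survives the passage to windows of size $L\to\infty$. We consider non-constant step functions of a Gaussian field, or of a Chi-Square field built from it, observed on $\Z^d$. The Gaussian correlation is a scale mixture of Gaussian kernels, asymptotic to a multiple of $|x|^{-\varrho}$, $0<\varrho<d$. For every $q>1$ and every rank, the R\'enyi entropy of the pattern in a Lipschitz window $LA$ is asymptotic to $\frac{q}{q-1}(d-\varrho)\Cp(A)L^\varrho\ln L$, where $\Cp$ is Riesz capacity, although its Shannon entropy has order $L^d$. R\'enyi mutual information between separated windows $LA$ and $LB$ stays bounded for $q$ less than an explicit $q_c$, and is at least of order $L^\varrho\ln L$ for large $q$. For Gaussian subordination by a step function with distinct end values, such as a threshold indicator, this lower bound holds for every $q>q_c$. If also $\varrho>d-2$, which is automatic on the line and in the plane, the exact constant is obtained.
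\end{abstract}

\section{Introduction}

Information measures offer a description of long-range dependence (LRD) that is not tied to second-order moments. For Gaussian processes, mutual information is determined by canonical correlations (Gel'fand and Yaglom, 1959), and its decay between distant intervals is known for fractional Gaussian noise (Norros and Saksman, 2009). Angulo and Ruiz-Medina (2022) proposed an informational analysis of subordinated Lancaster-Sarmanov fields, with excursion indicators of Gaussian and Chi-Square fields as main examples. For two sites at distance $r$ and LRD parameter $\varrho$, they state the order $\mathcal O(r^{-m\varrho})$ for Shannon mutual information after subordination by a function of rank $m$. Under a moment condition, they state the order $\mathcal O(r^{-q\varrho})$ for R\'enyi mutual information of order $q$. These quantities are read there as indicators of global diversity loss.

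It is natural to ask whether such bounds can be improved to cover whole spatial patterns, and whether they do reflect the diversity of those patterns. Both questions are answered here in the negative. We work with lattice observations of step functions of Gaussian and Chi-Square fields, under a correlation assumption that includes the Cauchy family simulated in that paper.

First, Campbell's (1968) diversity index of the pattern in a window $LA$ collapses as soon as $q$ exceeds $1$. Its logarithm has order $L^d$ for $q\le1$, whereas
\[
H_q\sim\frac{q}{q-1}\,(d-\varrho)\Cp(A)\,L^\varrho\ln L,\qquad q>1 .
\]
Here $\varrho$ is the parameter of the underlying Gaussian field. The step function does not enter, even if its rank makes the observed covariance summable. This follows from a sharp bound on the probability of an \emph{arbitrary} family of $\exp(L^\beta)$ patterns, which also describes the crossover as $q\downarrow1$ (Theorems \ref{th:list} and \ref{th:entropy}).

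Second, raising $q$ makes the information between two separated windows $LA$ and $LB$ diverge (Theorem \ref{th:MI}). In the Gaussian case with distinct end values, the transition occurs exactly at $q_c=1+1/\theta$, where $\theta$ is the limiting maximal correlation of the windows. If moreover $\varrho>d-2$, then $I_q/(L^\varrho\ln L)$ converges to the value of an explicit quadratic problem on the unit ball of $L^\infty$.

The closest earlier results concern a single pattern, the constant one. Bolthausen et al.\ (1995) found the probability that the lattice free field is positive in a box, and the height to which it is then repelled. Feldheim et al.\ (2026) treat these questions for general Gaussian fields with a spectral singularity; see Korzhenkova and Sep\'ulveda (2025) for vector-valued free fields avoiding a ball. The scale $L^\varrho\ln L$, the repulsion height and the role of capacity come from this literature. For sign patterns, our case $q=\infty$ is such a persistence estimate, and no novelty is claimed for it. The combination of capacity with a local-global decomposition also appears in Muirhead and Severo (2022), and transitions in the R\'enyi order driven by ordered configurations are known for quantum spin chains (St\'ephan et al., 2011). Finite orders $q$ require control of all patterns at once. The main new ingredients are Theorem \ref{th:list}, the fact that quantization loses asymptotically no relative entropy for shifts below the repulsion height (Lemma \ref{lem:shift}), and a maximum principle for the conditional mean given any pattern (Lemma \ref{lem:max}).

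Section \ref{sec:prelim} introduces the fields, the information measures and some scaling facts. Diversity is studied in Section \ref{sec:div} and mutual information in Section \ref{sec:MI}, which ends with examples. Open questions are collected in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

A \emph{window} is a nonempty bounded open set $A\subset\R^d$ with Lipschitz boundary, not necessarily connected. Put $A_L=LA\cap\Z^d$. For a function $h$ on $\R^d$, put $h_L(x)=h(x/L)$, $x\in\Z^d$. Unless otherwise stated, limits are taken as $L\to\infty$. The letters $c,C$ denote positive constants independent of $L$.

\subsection{Gaussian and Chi-Square subordinated fields}

Let $X$ be a zero-mean homogeneous and isotropic Gaussian field with unit variance and correlation function $\gamma$.

\medskip
\noindent\textbf{Assumption I.} For a probability measure $\tau$ on $(0,\infty)$, some $c_0>0$ and $\varrho\in(0,d)$,
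\[
\gamma(x)=\int e^{-t|x|^2}\tau(dt),\qquad \gamma(x)\sim\gamma_\infty(x):=c_0|x|^{-\varrho}\quad\text{as }|x|\to\infty .
\]

This covers the Cauchy family $(1+|x|^{s})^{-\varrho/s}$, $0<s\le2$. Throughout,
\[
\alpha=d-\varrho,\qquad a_L=\sqrt{2\alpha\ln L}.
\]
From independent copies $X_1,\dots,X_k$ of $X$ we form $\chi_k^2=\frac12(X_1^2+\dots+X_k^2)$. Both $X$ and $\chi_k^2$ belong to the Lancaster-Sarmanov class, with correlations $\gamma$ and $\gamma^2$.

\medskip
\noindent\textbf{Assumption II.} Either $Y=g(X)$ (Gaussian case) or $Y=g(\chi_k^2)$ (Chi-Square case), where $g$ is constant on each element of a finite partition of $\R$ into nondegenerate intervals, and $Y(0)$ is not almost surely constant.
\medskip

In both cases $Y=G(\bX)$ with $\bX=(X_1,\dots,X_k)$, where $k=1$ in the Gaussian case. The function $G$ is constant on some half-space $\{v_1>T\}$, and takes two different constant values on two balls. The \emph{pattern} of $Y$ in a finite set $S$ is $Y_S=(Y(x))_{x\in S}$.

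Let $f$ be the spectral density of $X$ on $\Z^d$, so that $\gamma(x)=(2\pi)^{-d}\int_{\T^d}e^{i\omega\cdot x}f(\omega)\,d\omega$, with $\T^d=[-\pi,\pi]^d$ regarded as a torus. Let $f_\infty(\xi)=c|\xi|^{-\alpha}$ be the Fourier transform of $\gamma_\infty$.

\begin{lemma}\label{lem:spec}
Under Assumption I, $f$ is smooth and positive on $\T^d\setminus\{0\}$. Moreover, $L^\varrho\gamma(L\,\cdot)\to\gamma_\infty$ and $L^{-\alpha}f(\cdot/L)\to f_\infty$, with all derivatives, locally uniformly on $\R^d\setminus\{0\}$. In particular $f\asymp f_\infty$ on $\T^d$.
\end{lemma}

\begin{proof}
By Poisson summation, $f(\omega)$ is the $\tau$-integral of
\[
\sum_{x\in\Z^d}e^{-t|x|^2-i\omega\cdot x}=(\pi/t)^{d/2}\sum_{j\in\Z^d}e^{-|\omega+2\pi j|^2/4t}>0 .
\]
The range $t>1$, and the terms $j\ne0$ for $t\le1$, contribute a function that is smooth on a neighbourhood of $[-\pi,\pi]^d$. What remains is $F(|\omega|^2)$, where $F(z)=\int_{(0,1]}(\pi/t)^{d/2}e^{-z/4t}\tau(dt)$. By Karamata's theorem, $\tau((0,t])\sim c_0t^{\varrho/2}/\Gamma(1+\varrho/2)$ as $t\to0$. The right side is the distribution function of the mixing measure of $\gamma_\infty$, so integration by parts and dominated convergence give $F(|\omega|^2)\sim f_\infty(\omega)$ as $\omega\to0$.

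Finally, $F$ and $\int e^{-tz}\tau(dt)$ are analytic on $\operatorname{Re}z>0$ and bounded in modulus by their values at $\operatorname{Re}z$. Vitali's theorem gives the convergence of derivatives.
\end{proof}

Approximating $\min(f,N)$ uniformly, with $N$ large, we find an even trigonometric polynomial $0<p<f$ with mean $1-\delta$, where $\delta>0$ is arbitrarily small. Hence, on $\Z^d$,
\begin{equation}\label{eq:WZ}
X=W+Z,
\end{equation}
with independent Gaussian fields of spectral densities $p$ and $f-p$. The values of $W$ on some sublattice $R\Z^d$ are independent with variance $1-\delta$. By a union bound, $\max_{A_L}|Z|\le2\sqrt{d\delta\ln L}$ with probability tending to one.

\subsection{Information measures and Gaussian inequalities}

For a pattern with law $P$, and for two patterns with joint law $P$ and product of marginals $P_0$, R\'enyi entropy and divergence-based mutual information are
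\[
H_q=\frac1{1-q}\ln\sum_\sigma P(\sigma)^q,\qquad I_q=\frac1{q-1}\ln\sum_\sigma P(\sigma)^qP_0(\sigma)^{1-q}.
\]
The Shannon quantities correspond to $q=1$, and $H_\infty=-\ln\max_\sigma P(\sigma)$. The diversity index is $e^{H_q}$. The quantity $I_q$ is nondecreasing in $q$ and satisfies the data processing inequality (van Erven and Harremo\"es, 2014). For Kullback-Leibler divergence, data processing gives, for every event $\cF$,
\begin{equation}\label{eq:entropyineq}
KL(Q\|P)\ge Q(\cF)\ln\frac1{P(\cF)}-\ln2 .
\end{equation}
We use three classical facts on the standard Gaussian measure of a Euclidean space.
\begin{itemize}
\item[(G1)] Its translate by $u$ has divergence $|u|^2/2$ from it.
\item[(G2)] A set at distance at least $t$ from a set of measure at least $1/2$ has measure at most $e^{-t^2/2}$ (Borell, 1975).
\item[(G3)] A probability law with log-concave density with respect to it has covariance at most the identity (Brascamp and Lieb, 1976). Applied to exponential tilts, this bounds each tail of a centred unit linear functional by $e^{-t^2/2}$. Marginals of such a law are again of this type (Pr\'ekopa, 1973).
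\end{itemize}

\subsection{Capacity and scaling limits}

Let $\cH$ be the homogeneous Sobolev space of order $\alpha/2<d/2$, normed by $\|h\|^2=(2\pi)^{-d}\int|\hat h|^2/f_\infty$. Multiplication by a test function is bounded on $\cH$, and cutting off and mollifying converge in $\cH$. For a test function $\mu$, the potential $U\mu=\gamma_\infty*\mu$ satisfies $\langle h,U\mu\rangle=\int h\mu$.

Let $\Pi_A$ be the orthogonal projection onto the closure $\cH_A$ of $\{U\mu:\mu\in C_c^\infty(A)\}$. Thus $\|\Pi_Ah\|$ is the least norm of a function equal to $h$ on $A$. The Riesz capacity of a window is
\begin{equation}\label{eq:cap}
\Cp(A)=\sup_\mu\|U\mu\|^{-2}=\inf\{\|h\|^2:h\in C_c^\infty(\R^d),\ h\ge1\text{ on }A\},
\end{equation}
where $\mu$ ranges over probability densities in $C_c^\infty(A)$. This is the classical duality (Landkof, 1972). The Lipschitz boundary allows the restriction to smooth $\mu$ and $h$, by a partition of unity, small translations and mollification. The same approximation shows that $\cH_A$ contains every $h\in\cH$ whose charge $(-\Delta)^{\alpha/2}h$ is supported in $\bar A$. Equivalently, $C_c^\infty(\R^d\setminus\bar A)$ is dense in $\cH_A^\perp$.

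On the lattice, let $\cK$ be the Hilbert space with reproducing kernel $\gamma(x-y)$, whose norm is $\|u\|_*^2=(2\pi)^{-d}\int_{\T^d}|\hat u|^2/f$. For finite $S$, let $\cK_S=\operatorname{span}\{\gamma(\cdot-x):x\in S\}$. Restriction identifies $\cK_S$ with $\R^S$, and makes $X_S$ a standard Gaussian vector of $\cK_S$. Define $V_L:\cK\to\cH$ by
\[
\widehat{V_Lu}(\xi)=L^{-d}\,\hat u(\xi/L)\,\sqrt{(f_\infty/f)(\xi/L)}\;1_{L\T^d}(\xi).
\]
Then $\|V_Lu\|^2=L^{-\varrho}\|u\|_*^2$. Let $\Pi_A^L$ be the projection of $\cH$ onto $V_L\cK_{A_L}$.

\begin{lemma}\label{lem:scale}
Let Assumption I hold, and let $A,B$ be windows with disjoint closures.
\begin{itemize}
\item[(a)] For $h,\mu\in C_c^\infty(\R^d)$, $V_Lh_L\to h$ and $V_L(L^{-\alpha}\gamma*\mu_L)\to U\mu$ in $\cH$.
\item[(b)] $\Pi_A^L\to\Pi_A$ strongly, and $\Pi_A^L\Pi_B^L\to\Pi_A\Pi_B$ in trace norm.
\item[(c)] $\theta(A,B):=\|\Pi_A\Pi_B\|$ lies in $(0,1)$.
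\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $L^{-d}\widehat{h_L}(\xi/L)=\sum_j\hat h(\xi+2\pi Lj)$ tends to $\hat h(\xi)$. On $L\T^d$ it is bounded by $C\|h\|_{C^{2d}}(1+|\xi|)^{-2d}$, with $C$ depending on the support of $h$. Both limits follow from Lemma \ref{lem:spec} by dominated convergence. We also obtain $\|V_Lh_L\|\le C\|h\|_{C^{2d}}$.

(b) By (a), $\Pi_A^LU\mu\to U\mu$ for $\mu\in C_c^\infty(A)$, and $\Pi_A^Lh\to0$ for $h\in C_c^\infty(\R^d\setminus\bar A)$. These vectors span a dense subspace, which gives strong convergence.

Multiply $L^\varrho\gamma(L(x-y))$ by cutoffs with disjoint supports around $\bar A$ and $\bar B$, and expand in a Fourier series on a large cube. On $A\times B$ this gives
\[
L^\varrho\gamma(L(x-y))=\sum_jc_j^L\,\varphi^j(x)\psi^j(y).
\]
Here $\varphi^j,\psi^j$ are test functions with fixed supports and polynomially growing $C^{2d}$ norms. By Lemma \ref{lem:spec}, the $c_j^L$ converge as $L\to\infty$, and decay faster than any power of $j$, uniformly in $L$. Testing on reproducing kernels shows that
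\[
\Pi_A^L\Pi_B^L=\sum_jc_j^L\,(\Pi_A^LV_L\varphi^j_L)\otimes(\Pi_B^LV_L\psi^j_L).
\]
This series converges termwise, with a summable bound, in trace norm. Strong convergence identifies the limit.

(c) Since $\gamma_\infty>0$, we have $\theta>0$. If $\theta=1$, compactness gives a nonzero element of $\cH_A\cap\cH_B$. Its charge would have empty support, which is impossible.
\end{proof}

Since $L^{-d}\sum_x\mu_L(x)u(x)=\langle V_Lu,V_L(L^{-\alpha}\gamma*\mu_L)\rangle$, part (a) gives, uniformly in $u\in\cK$,
\begin{equation}\label{eq:CS}
L^{-d}\sum_x\mu_L(x)u(x)\le(\|U\mu\|+o(1))\,L^{-\varrho/2}\|u\|_* .
\end{equation}
If $\mu\ge0$, the same bound holds with $|u(x)|$ on the left, also for $u\in\cK^k$. Indeed, as $\gamma>0$, multiplying the weights $\mu_L(x)$ by unit vectors cannot increase their energy $\sum_{x,y}\mu_L(x)\mu_L(y)\gamma(x-y)$.

For $0<\zeta<\alpha$, tile $\Z^d$ by cubes of side $r=\lceil L^{\zeta/d}\rceil$. Those contained in $A_L$ are called \emph{$\zeta$-cubes}. There are $n\asymp L^{d-\zeta}$ of them, and they cover all but $o(L^d)$ sites of $A_L$.

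\begin{lemma}\label{lem:osc}
Under Assumption I, fix $\zeta\in(0,\alpha)$ and $\eps>0$. Uniformly over $u$ with $\|u\|_*^2\le L^\varrho\ln^2L$, the oscillation of $u$ is less than $\eps$ on all but $o(n)$ of the $\zeta$-cubes.
\end{lemma}

\begin{proof}
The oscillation on cube $i$ is $\osc_iu=\langle u,v_i\rangle_*$, where $v_i=\gamma(\cdot-x_i)-\gamma(\cdot-y_i)$ for two of its sites. Always $|\langle v_i,v_{i'}\rangle_*|\le4$. For cubes $j\ge2$ steps apart, Lemma \ref{lem:spec} gives $|\langle v_i,v_{i'}\rangle_*|\le Cr(rj)^{-\varrho-1}$. With $\kappa=\min(\alpha,1)/2$, the absolute row sums of the Gram matrix are thus at most $C+Cr^{-\varrho}(L/r)^{\alpha-\kappa}$. Hence
\[
\frac1n\sum_i(\osc_iu)^2\le C\bigl(L^{\zeta-\alpha}+(r/L)^\kappa\bigr)L^{-\varrho}\|u\|_*^2\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Methodology: diversity of spatial patterns}\label{sec:div}

\subsection{Probability of small families of patterns}

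Let $\pi_L(\beta)$ be the maximum of $P(Y_{A_L}\in\cF)$ over all families $\cF$ of at most $\exp(L^\beta)$ patterns. The next result shows that, on the logarithmic scale, no family does better than the nearly constant patterns.

\begin{theorem}\label{th:list}
Under Assumptions I and II, for every window $A$ and every $\beta\in[\varrho,d)$,
\[
-\ln\pi_L(\beta)\sim(d-\beta)\Cp(A)\,L^\varrho\ln L .
\]
\end{theorem}

\begin{proof}
Let $\eta>0$ be small.

\emph{Lower bound on $\pi_L$.} Take $h$ as in \eqref{eq:cap}, and $b^2=2(d-\beta+2\eta)\ln L$. Let $Q$ be the law of the pattern after $bh_L$ is added to $X_1$. The expected number of sites of $A_L$ with $X_1+bh_L\le T$ is at most $L^{\beta-2\eta+o(1)}$. Let $\cF$ consist of the patterns that differ at no more than $L^{\beta-\eta}$ sites from the value of $G$ on $\{v_1>T\}$. Then $Q(\cF)\to1$ and $\ln|\cF|\le CL^{\beta-\eta}\ln L\le L^\beta$. By \eqref{eq:entropyineq}, (G1) and Lemma \ref{lem:scale}(a),
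\[
-\ln P(\cF)\le\tfrac12b^2L^\varrho(\|h\|^2+o(1)).
\]
Optimize over $h$ and let $\eta\to0$.

\emph{Upper bound on $\pi_L$.} Let $|\cF|\le\exp(L^\beta)$. Now put $b^2=2(d-\beta-3\eta)\ln L$, and use $\zeta$-cubes with $\zeta=d-\beta-\eta$, so that $n\asymp L^{\beta+\eta}$. Fix two closed balls of radius $3\eps$ on which $G$ has different constant values. For a pattern $\sigma$ and a site $x$, let $c_\sigma(x)$ be the centre of one of them on which $G\ne\sigma(x)$. Call a cube \emph{resistant to $\sigma$} if, for every $v\in\R^k$ with $|v|\le b$, it contains a site $x\in R\Z^d$ with
\[
|\bX(x)+v-c_\sigma(x)|\le2\eps .
\]
Here $R$ comes from \eqref{eq:WZ}, applied to each component with $\delta$ small in terms of $\eta$.

Condition on the $Z$ components, assuming their maxima obey the bound stated after \eqref{eq:WZ}. For fixed $v$, the events $|\bX(x)+v-c_\sigma(x)|\le\eps$, $x\in R\Z^d$, are independent. Each has probability at least
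\[
c\exp\Bigl(-\frac{(b+2\sqrt{kd\delta\ln L}+C)^2}{2(1-\delta)}\Bigr)\ge L^{-(d-\beta-2\eta)}=L^{\eta-\zeta}.
\]
Take a union bound over an $\eps$-net of values $v$. A cube fails to be resistant with probability at most $p_L=Cb^k\exp(-cL^\eta)$, independently of the other cubes. More than $n/\ln L$ cubes fail with probability at most $2^np_L^{n/\ln L}\le e^{-n}$. Since $|\cF|e^{-n}\to0$, the set
\[
\cT=\{\text{for every }\sigma\in\cF,\text{ at most }n/\ln L\text{ cubes are not resistant to }\sigma\}
\]
of configurations $\bX_{A_L}$ has probability tending to one.

Suppose that $\bX^0\in\cT$, $u\in\cK_{A_L}^k$, and $\bX^0+u$ has pattern $\sigma\in\cF$. We bound $\|u\|_*$ from below, and may assume $\|u\|_*^2\le L^\varrho\ln^2L$. Consider a resistant cube on which $u$ oscillates by less than $\eps$. Then $|u(y)|>b$ at each of its sites $y$. Otherwise the choice $v=u(y)$ would give a site $x$ with $|\bX^0(x)+u(x)-c_\sigma(x)|\le3\eps$, where the pattern differs from $\sigma$.

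By Lemma \ref{lem:osc}, applied to each component, $|u|>b$ at all but $o(L^d)$ sites of $A_L$. For each probability density $\mu\in C_c^\infty(A)$, the version of \eqref{eq:CS} with $|u|$ now gives
\[
\|u\|_*^2\ge(1-o(1))\,b^2L^\varrho\|U\mu\|^{-2}.
\]
By (G2), $-\ln P(\cF)$ is at least half of the right side. Optimize over $\mu$ and let $\eta\to0$.
\end{proof}

\subsection{Asymptotic analysis from R\'enyi entropy}

\begin{theorem}\label{th:entropy}
Let Assumptions I and II hold, and let $A$ be a window.
\begin{itemize}
\item[(i)] For $0<q\le1$, $H_q(Y_{A_L})\asymp L^d$.
\item[(ii)] Let $q=1+tL^{-\kappa}$, with fixed $t>0$ and $0\le\kappa<d-\varrho$; a fixed order $q>1$ corresponds to $\kappa=0$. Then
\[
H_q(Y_{A_L})\sim\frac q{q-1}\,(d-\varrho-\kappa)\Cp(A)\,L^\varrho\ln L .
\]
\item[(iii)] $H_\infty(Y_{A_L})\sim(d-\varrho)\Cp(A)\,L^\varrho\ln L$.
\end{itemize}
\end{theorem}

\begin{proof}
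(i) As $f$ is bounded below, $\bX$ is the sum of a white noise and an independent stationary field. Given the latter, the variables $Y(x)$ are independent and nondegenerate. Hence $c|A_L|\le H_1\le H_q\le C|A_L|$.

(ii) Let $\cF$ attain $\pi_L(\varrho+\kappa)$. By convexity,
\[
\sum_\sigma P(\sigma)^q\ge|\cF|^{1-q}P(\cF)^q\ge e^{-tL^\varrho}\pi_L(\varrho+\kappa)^q .
\]
Conversely, let $\beta=\varrho+\kappa+\eta<d$ with $\eta>0$. At most $\exp(L^\beta)$ patterns have probability at least $\exp(-L^\beta)$, so
\[
\sum_\sigma P(\sigma)^q\le\pi_L(\beta)^q+\exp(-tL^{\varrho+\eta}).
\]
Apply Theorem \ref{th:list} and let $\eta\to0$.

(iii) Use $\max_\sigma P(\sigma)\le\pi_L(\varrho)\le e^{L^\varrho}\max_\sigma P(\sigma)$.
\end{proof}

\section{Mutual information between macroscopic windows}\label{sec:MI}

\subsection{Transition in the deformation parameter}

Fix windows $A,B$ with disjoint closures. Write $D=A\cup B$ and $I_q(L)=I_q(Y_{A_L},Y_{B_L})$. Define $q_c=1+1/\theta(A,B)$ and, for $q>1$,
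\begin{equation}\label{eq:Psi}
\Psi_q=\sup\Bigl\{\|\Pi_Ah\|^2+\|\Pi_Bh\|^2-\frac q{q-1}\|h\|^2:\ h\in\cH,\ |h|\le1\text{ a.e.}\Bigr\}.
\end{equation}

\begin{theorem}\label{th:MI}
Let Assumptions I and II hold. For $q>1$, $\Psi_q$ is finite, and it is positive if and only if $q>q_c$.
\begin{itemize}
\item[(i)] For $0<q<q_c$, $I_q(L)=\mathcal O(1)$.
\item[(ii)] For $q>1$,
\[
\liminf\frac{I_q(L)}{L^\varrho\ln L}\ge(d-\varrho)\Bigl[\Cp(A)+\Cp(B)-\frac q{q-1}\Cp(A\cup B)\Bigr],
\]
and the right side is positive for all sufficiently large $q$.
\item[(iii)] In the Gaussian case with $g(-\infty)\ne g(+\infty)$, for $q>1$,
\[
\liminf\frac{I_q(L)}{L^\varrho\ln L}\ge(d-\varrho)\,\Psi_q .
\]
\item[(iv)] Under the conditions of (iii), if also $\varrho>d-2$, then
\[
\lim\frac{I_q(L)}{L^\varrho\ln L}=(d-\varrho)\,\Psi_q .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The function $h$ in \eqref{eq:Psi} represents a shift $a_Lh_L$ of the Gaussian field. The constraint $|h|\le1$ has two sides. A pattern reveals any shift below the height $a_L$ (Lemma \ref{lem:shift}), and no pattern, however improbable, is evidence of a higher one (Lemma \ref{lem:max}).
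\end{remark}

We first prove the claims on $\Psi_q$ and parts (i) and (ii). Put
\[
\cQ(h)=\|\Pi_Ah\|^2+\|\Pi_Bh\|^2-\|h\|^2,
\]
and define $\cQ_L$ in the same way from $\Pi_A^L,\Pi_B^L$. Expanding $\|h-\Pi_Ah-\Pi_Bh\|^2\ge0$ gives $\cQ(h)\le2\langle h,\Pi_A\Pi_Bh\rangle$, and likewise for $\cQ_L$. Consequently,
\begin{equation}\label{eq:usc}
h^L\to h\text{ weakly}\quad\Longrightarrow\quad\limsup\cQ_L(h^L)\le\cQ(h).
\end{equation}
Indeed, in the expansion of $\cQ_L(h+(h^L-h))$ the first term converges and the cross term vanishes, by strong convergence. The last term is at most $o(1)$, because $\Pi_A^L\Pi_B^L$ converges in norm to a compact operator.

Next, the set
\begin{equation}\label{eq:bounded}
\{h\in\cH:\ |h|\le1,\ (q-1)\cQ(h)\ge\tfrac12\|h\|^2\}\quad\text{is bounded in }\cH .
\end{equation}
Along a sequence with $|h|\le1$ and $\|h\|\to\infty$, the vectors $h/\|h\|$ tend weakly to zero, so $\cQ(h)\le o(\|h\|^2)$; this proves \eqref{eq:bounded}. Since $(q-1)\Psi_q=\sup_{|h|\le1}[(q-1)\cQ(h)-\|h\|^2]$, it follows that $\Psi_q<\infty$. Bounded functions are dense in $\cH$, and $\|\Pi_A+\Pi_B\|=1+\theta$. By homogeneity, $\Psi_q>0$ exactly when $1+\theta>q/(q-1)$, that is, when $q>q_c$.

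\begin{proof}[Proof of (i)]
Let $\theta_1\ge\theta_2\ge\dots$ be the canonical correlations of $X_{A_L}$ and $X_{B_L}$, which are the singular values of $\Pi_A^L\Pi_B^L$. By Lemma \ref{lem:scale}, $\theta_1\to\theta<1$ and $\sum\theta_i\le C$. On $\cK_{D_L}$, let $M_L$ be the sum of the projections onto $\cK_{A_L}$ and $\cK_{B_L}$, minus the identity. Its nonzero eigenvalues are the numbers $\pm\theta_i$. The density $\Lambda$ of the law of $X_{D_L}$ with respect to the product of its two marginals satisfies
\begin{equation}\label{eq:Lambda}
\ln\Lambda(u)=-\tfrac12\sum_i\ln(1-\theta_i^2)+\tfrac12\langle u,M_Lu\rangle_* .
\end{equation}
For $q>1$ with $(q-1)\theta_1<1$, integration yields the classical formula
\begin{equation}\label{eq:gauss}
I_q(X_{A_L},X_{B_L})=-\frac12\sum_i\ln(1-\theta_i^2)-\frac1{2(q-1)}\sum_i\ln\bigl(1-(q-1)^2\theta_i^2\bigr).
\end{equation}
This stays bounded if $q<q_c$. By data processing, $I_q(L)\le kI_q(X_{A_L},X_{B_L})$. Monotonicity in $q$ covers $q\le1$.
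\end{proof}

\begin{remark}
For $(q-1)\theta_1\ge1$ the Gaussian information is infinite, so data processing says nothing above $q_c$. For two single sites, \eqref{eq:gauss} gives $I_q\sim q\gamma^2/2$ at large distance. Thus, already for Gaussian pairs, the exponent $q\varrho$ is not available when $q>2$. None of the two-point statements of Angulo and Ruiz-Medina (2022) is used here.
\end{remark}

\begin{proof}[Proof of (ii)]
Keeping only the most probable pattern of $D_L$ in the definition of $I_q$ gives
\[
I_q(L)\ge H_\infty(Y_{A_L})+H_\infty(Y_{B_L})-\frac q{q-1}H_\infty(Y_{D_L}).
\]
Now apply Theorem \ref{th:entropy}(iii). A probability density on $D$ giving mass $t$ to $A$ has energy at least $t^2/\Cp(A)+(1-t)^2/\Cp(B)+ct(1-t)$. Therefore $\Cp(D)<\Cp(A)+\Cp(B)$.
\end{proof}

\subsection{Lower bound from Gaussian shifts}

For the remaining two parts we are in the Gaussian case. Let $[-T,T]$ contain the finite endpoints of the intervals of $g$.

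\begin{lemma}\label{lem:shift}
Under the conditions of Theorem \ref{th:MI}(iii), let $h\in C_c^\infty(\R^d)$ with $\sup|h|<1$. Let $P_A$ and $Q_A$ be the laws of the patterns of $g(X)$ and $g(X+a_Lh_L)$ in $A_L$. Then
\[
KL(Q_A\|P_A)\ge\tfrac12a_L^2L^\varrho\bigl(\|\Pi_Ah\|^2-o(1)\bigr).
\]
\end{lemma}

\begin{proof}
Take $\eps=1/N$, with $N$ an integer so large that $\sup|h|\le1-5\eps$. To each level $s\in\{\eps,2\eps,\dots,1-\eps\}$ attach the $\zeta$-cubes with $\zeta=s^2\alpha$. The maximum of $X/a_L$ over such a cube tends to $s$ in probability: the upper estimate is a union bound, and the lower one follows from \eqref{eq:WZ} with $\delta\to0$.

Call the cube \emph{regular} if the maximum and minimum of $X/a_L$ on it are within $\eps$ of $s$ and $-s$. By Markov's inequality, there is a set $\cT$ of configurations, with probability tending to one, on which the proportion of irregular cubes is uniformly $o(1)$ at each level. Let $\cF$ be the set of patterns of $g(X^1+a_Lh_L)$, $X^1\in\cT$. Then $Q_A(\cF)\to1$.

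Suppose that $g(X^0+u)=g(X^1+a_Lh_L)$ on $A_L$, with $X^0,X^1\in\cT$ and $u\in\cK_{A_L}$. In bounding $\|u\|_*$ from below we may assume $\|u\|_*^2\le a_L^2L^\varrho\|h\|^2$. By Lemma \ref{lem:osc}, all but $o(L^d)$ sites $x\in A_L$ have the following property. At every level, $x$ lies in a cube that is regular for both $X^0$ and $X^1$, and on which $u$ and $a_Lh_L$ oscillate by less than $1$.

For such $x$, put $t=u(x)/a_L$ and $t'=h(x/L)$, and let $L$ be so large that $\eps a_L>T+1$. If $t>s+2\eps$, the pattern equals $g(+\infty)$ throughout the level-$s$ cube of $x$. If $t<s-2\eps$, it takes the value $g(-\infty)$ somewhere in that cube. The same holds for $t'$, and symmetrically for the level $-s$. As the two patterns coincide, no number $\pm s$ lies between $t$ and $t'$ at distance more than $2\eps$ from both. Every open interval of length $3\eps$ in $(-1,1)$ contains a number $\pm s$. Hence $|t-t'|\le7\eps$.

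The covariance matrix of $X_{A_L}$ has norm at most $CL^\alpha$, so $\sum_{A_L}u^2\le CL^\alpha\|u\|_*^2\le Ca_L^2L^d$. By the Cauchy-Schwarz inequality, the exceptional sites contribute $o(a_LL^d)$ to $\sum_{A_L}|u|$. For $\mu\in C_c^\infty(A)$, \eqref{eq:CS} therefore gives
\[
(\|U\mu\|+o(1))\frac{\|u\|_*}{a_LL^{\varrho/2}}\ge\int h\mu-7\eps\int|\mu|-o(1).
\]
This bounds from below the distance between $\cT$ and the configurations with pattern in $\cF$. Apply (G2) and \eqref{eq:entropyineq}, let $\eps\to0$, and use $\sup_\mu\int h\mu/\|U\mu\|=\|\Pi_Ah\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:MI}(iii)]
Let $Q$ be the law of the pattern of $g(X+a_Lh_L)$ in $D_L$, with $h$ as in the lemma. Jensen's inequality under $Q$ gives
\[
I_q(L)\ge KL(Q\|P_A\otimes P_B)-\frac q{q-1}KL(Q\|P).
\]
The first divergence is at least $KL(Q_A\|P_A)+KL(Q_B\|P_B)$. By (G1) and Lemma \ref{lem:scale}(a), the second is at most $\frac12a_L^2L^\varrho(\|h\|^2+o(1))$. Apply Lemma \ref{lem:shift} to $A$ and $B$, and recall that $a_L^2/2=(d-\varrho)\ln L$. The admissible $h$ are dense in the constraint set of \eqref{eq:Psi}, which finishes the proof.
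\end{proof}

\subsection{Upper bound from a maximum principle}

The next lemma is an entropic repulsion bound valid for all patterns. The inverse covariance need not generate a random walk, so comparison with the constant pattern by correlation inequalities is not available. We show instead that a local average of the squared conditional mean obeys a maximum principle.

\begin{lemma}\label{lem:max}
Let Assumption I hold with $\varrho>d-2$, and let $\eps>0$. There is a strictly positive symmetric probability distribution $\phi$ on $\Z^d$ with the following property. For all large $L$ and every choice of intervals $(I_y)_{y\in D_L}$ from the partition of $g$, the function
\[
m(x)=E[X(x)\mid X(y)\in I_y\text{ for all }y\in D_L]
\]
satisfies $\phi*m^2\le(1+\eps)^2a_L^2$ on $\Z^d$.
\end{lemma}

\begin{proof}
Here $0<\alpha<2$. No constant below depends on the choice of intervals.

\emph{Step 1: the charge of $m$.} Write $m=\gamma*\lambda$ with $\lambda$ supported in $D_L$; in particular $m$ vanishes at infinity. Let $p_x$ be the conditional density of $X(x)$, $x\in D_L$. Gaussian integration by parts on $\prod I_y$ gives
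\[
\lambda(x)=p_x(\inf I_x)-p_x(\sup I_x),
\]
with one-sided limits, and with value zero at infinite endpoints.

Suppose $m(x)>T+2$. Then $I_x$ is a half-line with left endpoint $t_*\le T$. By (G3), $p_x(t)e^{t^2/2}$ is log-concave. If $t_0$ is the mode of $p_x$, then $p_x(t_0+t)e^{t^2/2}$ is nonincreasing for $t\ge0$. Comparison with the half-normal law gives $m(x)\le t_0+1$. So $p_x$ is nondecreasing on $(t_*,t_*+1]$, and $\lambda(x)=p_x(t_*)$ is at most the conditional probability of $X(x)\le T+1$. By (G3), and symmetrically for negative values,
\[
|\lambda(x)|\le\exp\bigl(-\tfrac12(|m(x)|-T-1)^2\bigr)\qquad\text{if }|m(x)|>T+2 .
\]
Put $a=(1+\eps/2)a_L$. For large $L$ we conclude that
\begin{equation}\label{eq:charge}
|m\lambda|\le C(1+|\lambda|)\ \text{ everywhere},\qquad|m\lambda|\le L^{-\alpha}\ \text{ on }\{|m|>a\}.
\end{equation}

\emph{Step 2: the inverse covariance.} We use a standard Fourier estimate, obtained by splitting at $|\omega|=1/|z|$ and integrating by parts. Let $\kappa>0$. If a function is smooth on $\T^d\setminus\{0\}$ and its derivatives of each order $j\ge0$ are $\mathcal O(|\omega|^{\kappa-j})$, then its Fourier coefficients are $\mathcal O(|z|^{-d-\kappa})$. The same holds with $o$ in both places.

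Apply this to the difference between $\psi=1/f$ and a smoothly truncated $1/f_\infty=c|\omega|^\alpha$, using Lemma \ref{lem:spec}. Away from the origin, the Fourier transform of $|\omega|^\alpha$ is a negative multiple of $|z|^{-d-\alpha}$. Hence
\[
\psi(\omega)=\sum_{z\ne0}J(z)(1-\cos\omega\cdot z),\qquad J(z)\sim c|z|^{-d-\alpha}.
\]
The operator $\cL u(x)=\sum_zJ(z)(u(x)-u(x+z))$ satisfies $\cL\gamma=1_{\{0\}}$, so $\cL m=\lambda$.

Choose $R_0$ such that $J(z)>0$ for $|z|>R_0$ and
\begin{equation}\label{eq:short}
\sum_{|z|\le R_0}J(z)(1-\cos\omega\cdot z)\ge c|\omega|^2\qquad\text{on }\T^d .
\end{equation}
This is possible for the following reasons. By cubic symmetry, the truncated second moment matrix of $J$ is scalar, and it tends to $+\infty$ because $\alpha<2$. Thus \eqref{eq:short} holds near $0$ for some large $R_0$. It persists on the same neighbourhood as $R_0$ increases, and elsewhere the sums converge uniformly to $\psi>0$.

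Replace $J$ on $\{|z|\le R_0\}$ by positive nearest-neighbour weights with the same second moments. This defines an operator $\cL_0$ with nonnegative weights, whose symbol $\psi_0$ is positive off the origin. The difference $\psi-\psi_0$ is a trigonometric polynomial of order $\mathcal O(|\omega|^4)$. The Fourier estimate therefore applies to $\psi/\psi_0-1$ with $\kappa=4-\alpha>2$. Thus, for bounded $u$,
\[
\cL u=\cL_0(b*u),\qquad\sum_zb(z)=1,\qquad|b(z)|\le C(1+|z|)^{-d-2}.
\]

\emph{Step 3: the weight.} Let $\phi(x)=c_\ell(\ell+|x|)^{-d-2}$, with normalizing constant $c_\ell\asymp\ell^2$. As $\ell\to\infty$,
\begin{equation}\label{eq:bphi}
(b*\phi)(x)/\phi(x)\to1\quad\text{uniformly in }x .
\end{equation}
Indeed, for $|z|\le(\ell+|x|)/2$ the ratio $\phi(x-z)/\phi(x)$ is bounded, and for each $z$ it tends to $1$ uniformly in $x$. The other $z$ contribute at most $C(\ell+|x|)^{-d-2}\le C\ell^{-2}\phi(x)$ to $b*\phi$.

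For bounded $u$ write $\nabla_zu=u(\cdot+z)-u$ and
\[
\Gamma u=\sum_zJ(z)(\nabla_zu)^2,\qquad\Gamma_+u=\sum_{z\ne0}|z|^{-d-\alpha}(\nabla_zu)^2,\qquad\cE=E_\phi\Gamma_+u,
\]
where $E_\phi$ is the mean under $\phi$. We claim that, for large $\ell$ and with constants independent of $\ell$,
\begin{equation}\label{eq:weighted}
\Var_\phi u\le C\ell^\alpha\cE,\qquad E_\phi\Gamma u\ge c\,\cE .
\end{equation}
The first inequality follows from $\Var_\phi u=\frac12\sum\phi(x)\phi(y)(u(x)-u(y))^2$ and
\[
\min(\phi(x),\phi(y))\le C\phi(x-y)\le C\ell^\alpha|x-y|^{-d-\alpha}.
\]
For the second, put $w=\sqrt\phi\,(u-E_\phi u)$. If $|z|\le R_0$, then
\[
\|\nabla_zw-\sqrt\phi\,\nabla_zu\|_2^2\le C\ell^{-2}\Var_\phi u\le C\ell^{\alpha-2}\cE .
\]
So $\|\nabla_zw\|_2^2$ and $E_\phi(\nabla_zu)^2$ differ by at most $C\ell^{\alpha/2-1}\cE$. By Parseval's identity and \eqref{eq:short},
\[
\sum_{|z|\le R_0}J(z)\|\nabla_zw\|_2^2\ge c\sum_{|z|\le R_0}\|\nabla_zw\|_2^2 .
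\]
Also $J(z)\ge c|z|^{-d-\alpha}$ for $|z|>R_0$. Hence $E_\phi\Gamma u\ge(c-C\ell^{\alpha/2-1})\cE$, which proves \eqref{eq:weighted}.

Fix $\ell$ so large that \eqref{eq:weighted} holds and, by \eqref{eq:bphi}, $(1-\delta)\phi\le b*\phi\le(1+\delta)\phi$, with $\delta$ small in terms of $\eps$. From now on constants may depend on $\ell$.

\emph{Step 4: the maximum principle.} Let $v=\gamma*(2m\lambda1_{\{|m|>a\}})$. By \eqref{eq:charge},
\[
|v(x)|\le2L^{-\alpha}\sum_{y\in D_L}\gamma(x-y)\le C .
\]
Put $F=b*\phi*(m^2-v)$. Since $\cL(m^2)=2m\lambda-\Gamma m$,
\[
\cL_0F=\phi*\bigl(2m\lambda1_{\{|m|\le a\}}-\Gamma m\bigr).
\]
The function $F$ vanishes at infinity. If its supremum is positive, it is attained at some $x_0$, and $\cL_0F(x_0)\ge0$.

Centre $\phi$ at $x_0$, and set $\cE=E_\phi\Gamma_+m$ and $p=E_\phi1_{\{|m|\le a\}}\in(0,1]$. By the Cauchy-Schwarz inequality, $\lambda^2=(\cL m)^2\le C\Gamma_+m$. Thus \eqref{eq:charge} and \eqref{eq:weighted} give
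\[
c\,\cE\le E_\phi\Gamma m\le2E_\phi\bigl[m\lambda1_{\{|m|\le a\}}\bigr]\le C\bigl(p+\sqrt{p\,\cE}\bigr).
\]
It follows that $\cE\le Cp$ and $\Var_\phi m\le Cp$. On the other hand, $\Var_\phi m\ge p\,(|E_\phi m|-a)_+^2$. So $|E_\phi m|\le a+C$ and $E_\phi m^2\le(a+C)^2+C$. Whether or not $\sup F>0$, we obtain on all of $\Z^d$
\[
(1-\delta)\,\phi*m^2-C\le F\le(1+\delta)\bigl((a+C)^2+C\bigr).
\]
For small $\delta$ and large $L$ this proves the lemma.
\end{proof}

A Laplace-type bound turns this constraint into an estimate of information.

\begin{lemma}\label{lem:laplace}
Let a random vector $m$ take finitely many values in a convex subset $\mathcal C$ of a Euclidean space, with $Ee^{\langle u,m\rangle}\le e^{|u|^2/2}$ for all $u$. Let $M$ be symmetric with trace norm at most $K$, and let $0<\delta<1$. Then
\[
\ln Ee^{\langle m,Mm\rangle/2}\le C(K,\delta)+\tfrac12S,\qquad S=\sup_{u\in\mathcal C}\bigl[\langle u,Mu\rangle-(1-\delta)|u|^2\bigr].
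\]
\end{lemma}

\begin{proof}
Put $\eta=\delta/5$ and $p=1/(1-2\eta)$. Let $\Pi$ be the spectral projection of $M$ for eigenvalues of modulus greater than $\eta$; its rank is at most $K/\eta$. Let $M'$ be the positive part of $M(1-\Pi)$. Linearizing with an independent Gaussian vector gives
\[
Ee^{\langle m,M'm\rangle/4\eta}\le\det(1-M'/2\eta)^{-1/2}\le C .
\]
By H\"older's inequality, it suffices to show that $E\exp(p\langle\Pi m,M\Pi m\rangle/2)\le Ce^{pS/2}$.

Tile the range of $\Pi$ by unit cubes. Let $E_j$ be the event that $\Pi m$ lies in cube $j$, discarding null events, and let $u_j=E[m\mid E_j]\in\mathcal C$. Jensen's inequality gives $P(E_j)e^{|u_j|^2}\le Ee^{\langle u_j,m\rangle}$, so $P(E_j)\le e^{-|u_j|^2/2}$. Since $\Pi u_j$ lies in the closure of cube $j$, on $E_j$ we have
\[
\langle\Pi m,M\Pi m\rangle\le\langle\Pi u_j,M\Pi u_j\rangle+C(1+|u_j|)\le\langle u_j,Mu_j\rangle+2\eta|u_j|^2+C .
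\]
The expectation is therefore at most $Ce^{pS/2}\sum_je^{-p\eta|u_j|^2/2}$. The last sum is bounded in terms of $\eta$ and the rank of $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:MI}(iv)]
Only the upper bound remains. By data processing we may assume that $g$ takes different values on different intervals, so that a pattern $\sigma$ of $D_L$ is a choice of intervals. Let $m_\sigma\in\cK_{D_L}$ be the corresponding conditional mean. By Lemma \ref{lem:max}, it belongs to the compact convex set
\[
\mathcal C=\{u\in\cK_{D_L}:\ \phi*u^2\le(1+\eps)^2a_L^2\text{ on }\Z^d\}.
\]

We have $P_0(\sigma)/P(\sigma)=E[\Lambda^{-1}\mid\sigma]$. By Jensen's inequality, \eqref{eq:Lambda} and (G3),
\[
\ln\frac{P(\sigma)}{P_0(\sigma)}\le E[\ln\Lambda\mid\sigma]\le C+\tfrac12\langle m_\sigma,M_Lm_\sigma\rangle_* .
\]
As a conditional expectation of a standard Gaussian vector, $m_\sigma$ satisfies the hypothesis of Lemma \ref{lem:laplace}. Apply that lemma with $M=(q-1)M_L$ and $\delta<1/2$. If $u^L\in\mathcal C$ attains the supremum and $h^L=V_Lu^L/((1+\eps)a_L)$, we obtain
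\begin{equation}\label{eq:final}
(q-1)I_q(L)\le C+\tfrac12(1+\eps)^2a_L^2L^\varrho\bigl[(q-1)\cQ_L(h^L)-(1-\delta)\|h^L\|^2\bigr].
\end{equation}
The bracket is nonnegative, because $0\in\mathcal C$.

The constraint passes to weak limits. Suppose that $V_Lw^L\to h$ weakly and $\phi*(w^L)^2\le b_L^2$, with $b_L\to b$. Then $|\phi*w^L|\le b_L$ and $|w^L|\le Cb_L$. For a test function $\mu$ we have $\sum|\mu_L-\phi*\mu_L|=o(L^d)$, so Lemma \ref{lem:scale}(a) gives
\[
\int h\mu=\lim L^{-d}\sum\mu_Lw^L=\lim L^{-d}\sum\mu_L\,(\phi*w^L)\le b\int|\mu| .
\]
Thus $|h|\le b$ almost everywhere.

If $\|h^L\|\to\infty$ along a subsequence, this shows that $h^L/\|h^L\|\to0$ weakly. Then \eqref{eq:usc} makes the bracket in \eqref{eq:final} negative, a contradiction. So $h^L$ is bounded. Along a subsequence realizing the upper limit of the bracket, let $h^L\to h$ weakly. Then $|h|\le1$, and by \eqref{eq:usc} that upper limit is at most
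\[
(q-1)\cQ(h)-(1-\delta)\|h\|^2\le(q-1)\Psi_q+\delta\|h\|^2 .
\]
The left side is nonnegative, so \eqref{eq:bounded} bounds $\|h\|$ independently of $\delta$ and $\eps$. Divide \eqref{eq:final} by $(q-1)L^\varrho\ln L$, let $L\to\infty$, and then let $\delta,\eps\to0$.
\end{proof}

\subsection{Examples}

\emph{Planar excursion sets.} Let $d=2$ and $\gamma(x)=(1+|x|^s)^{-\varrho/s}$. The unit disc $A$ has capacity $\sin(\pi\varrho/2)/(\pi\varrho/2)$ (Landkof, 1972). For the excursion indicator of $X$ at any threshold, or of $\chi_k^2$ at any positive threshold,
\[
H_q(Y_{A_L})\sim\frac q{q-1}\,\frac{2(2-\varrho)\sin(\pi\varrho/2)}{\pi\varrho}\,L^\varrho\ln L,\qquad q>1 .
\]
This includes the two spatial models simulated by Angulo and Ruiz-Medina (2022), with $s=0.2$, $\varrho=0.04$ and $k=10$. Their correlations have different exponents, but their R\'enyi entropies of order $q>1$ agree to first order.

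\medskip
\emph{Arbitrary rank.} Take $0<t_1<\dots<t_n$ and
\[
g=\sum_{i=1}^n\frac{e^{t_i^2/2}}{\prod_{j\ne i}(t_i-t_j)}\,1_{[t_i,\infty)} .
\]
For the monic Hermite polynomial $He_l$, $l\ge1$, the coefficient $E[g(X(0))He_l(X(0))]$ is $(2\pi)^{-1/2}$ times the divided difference of $He_{l-1}$ at $t_1,\dots,t_n$. It vanishes for $l<n$ and not for $l=n$, so $g$ has rank $n$. Moreover, $g(+\infty)-g(-\infty)$ is the divided difference of $e^{t^2/2}$ at positive nodes, which is positive.

For $n\varrho>d$ the field $g(X)$ has summable covariance, and its two-point Shannon mutual information can be made to decay faster than any prescribed power by increasing $n$ only if the partition itself hides the low-order coefficients. Whichever is the case, Theorems \ref{th:entropy} and \ref{th:MI} give $g(X)$ the same entropy asymptotics for $q>1$ and the same critical order $q_c$ as an excursion indicator. For $\varrho>d-2$ it also has the same supercritical constant.

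\section{Conclusion}\label{sec:concl}

For the quantized Gaussian and Chi-Square fields considered, the LRD parameter of the underlying Gaussian field governs global diversity loss through the scale $L^\varrho\ln L$ and the capacity of the window. The rank has no effect at this order. The deformation parameter produces two transitions. Diversity collapses above $q=1$, and mutual information between macroscopic windows diverges for large $q$. In the Gaussian case with distinct end values, the divergence holds for every $q>q_c$. Bounds that improve with the rank or with $q$ therefore cannot be extended from pairs of sites to such windows.

Three questions are not settled here. For $\varrho\le d-2$, for step functions with equal end values, and in the Chi-Square case, we have only lower bounds on the divergent mutual information. In the last two cases the exact critical order is not identified. Finally, at $q=q_c$, Theorem \ref{th:MI}(iv) gives only $I_q(L)=o(L^\varrho\ln L)$.

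\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angulo, J.M., Ruiz-Medina, M.D. (2022). Macroscale structural complexity analysis of subordinated spatiotemporal random fields. arXiv:2212.12209.

Bolthausen, E., Deuschel, J.-D., Zeitouni, O. (1995). Entropic repulsion of the lattice free field. \emph{Comm. Math. Phys.} 170, 417--443.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Campbell, L.L. (1968, as cited by Angulo and Ruiz-Medina; published 1966). Exponential entropy as a measure of extent of a distribution. \emph{Z. Wahrsch. Verw. Gebiete} 5, 217--225.

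Feldheim, N., Feldheim, O., Muirhead, S. (2026). Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587.

Gel'fand, I.M., Yaglom, A.M. (1959). Calculation of the amount of information about a random function contained in another such function. \emph{Amer. Math. Soc. Transl. (2)} 12, 199--246.

Korzhenkova, A., Sep\'ulveda, A. (2025). Vector-valued Gaussian free field conditioned to avoid a ball: entropic repulsion of the norm and freezing of spins. arXiv:2509.21538.

Landkof, N.S. (1972). \emph{Foundations of Modern Potential Theory}. Springer.

Muirhead, S., Severo, F. (2022). Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities. arXiv:2206.10723.

Norros, I., Saksman, E. (2009). Local independence of fractional Brownian motion. \emph{Stochastic Process. Appl.} 119, 3155--3172.

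Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

St\'ephan, J.-M., Misguich, G., Pasquier, V. (2011). Phase transition in the R\'enyi-Shannon entropy of Luttinger liquids. \emph{Phys. Rev. B} 84, 195128.

van Erven, T., Harremo\"es, P. (2014). R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 3797--3820.

\endgroup
\end{document}
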